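\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\mathsf{diag}}
\newcommand{\blkdiag}{\mathsf{blkdiag}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Htwo}{\mathcal{H}_2}

\title{$\Htwo$ model reduction for diffusively coupled second-order networks:\\ a corrected error bound with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Yu, Cheng, Scherpen and Xiong, which bounds the $\Htwo$ error of a projected second-order model by a scalar $\gamma$ obtained from matrix inequalities. The bound is false as printed: a two-node network violates it, even with $\sqrt\gamma$ in place of $\gamma$. Under exactly the same hypotheses, we prove the bound $\sqrt\gamma$ for a different explicit, asymptotically stable second-order model of the same dimension $r$. The proof rests on one matrix identity and uses no elimination lemma. Then, diffusive couplings are restored within the same bound, on $r$ nodes if there is a single input or a single output, and on at most $3r/2$ nodes in general. Finally, we show that $r$ nodes do not always suffice, however the reduced matrices are chosen.
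\end{abstract}

\noindent\textit{Key words:} Second-order networks, diffusive coupling, $\Htwo$ model reduction, linear matrix inequality, counterexample.

\section{Introduction}

Mass-spring-damper systems and linearized power grids are second-order systems whose stiffness and damping matrices are built from graph Laplacians. A useful reduced model of such a system should be close to the original one and should again be a network. Clustering \cite{clustering} and, for networks of passive subsystems, balanced truncation \cite{balanced} have been developed for this purpose. Yu, Cheng, Scherpen and Xiong \cite{YCSX}, drawing on Ibrir \cite{ibrir}, proposed a convex-optimization approach. Their main result \cite[Theorem~1]{YCSX} states that a solution of certain matrix inequalities yields a projected second-order model that is asymptotically stable and has $\Htwo$ error below the objective value $\gamma$.

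Inequalities of this type are classical for first-order systems. The closest earlier work is that of Grigoriadis \cite{grigoriadis}, who characterized suboptimal $L_2$ and $L_2$--$L_\infty$ model reduction by linear matrix inequalities with a rank constraint, and parametrized the reduced models by contractive matrices. The usual tool for such results is the elimination, or projection, lemma \cite{GA,IS}. The argument in \cite{YCSX} applies it twice, under the name of Finsler's lemma, to $5\times5$ block matrices.

The error bound of \cite[Theorem~1]{YCSX} cannot be proved as printed, because it is false (Example~\ref{ex:counter}). In this paper, we keep its hypotheses and prove a corrected conclusion (Theorem~\ref{thm:main}). The corrected conclusion differs from the printed one in three ways, each of which is shown to be necessary:
\begin{enumerate}
\item[(i)] the reduced matrices are given by other formulas (Example~\ref{ex:counter});
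\item[(ii)] $\gamma$ bounds the squared error (Remark~\ref{rem:sqrt});
\item[(iii)] the reduced damping and stiffness matrices have positive definite symmetric parts but need not be symmetric (Theorem~\ref{thm:sharp}).
\end{enumerate}
For systems with a single input or a single output, Theorem~\ref{thm:network} removes the third difference.

In contrast to \cite{YCSX}, no variable is eliminated. The reduced model is written down, and its Lyapunov inequality is verified by two matrix multiplications. The existence of an unstructured first-order approximant belongs to the theory in \cite{grigoriadis,GA,IS} and is not claimed as new, and our approximant may well be a member of the families parametrized there. The contributions are the direct verification, the passage to second-order networks, and the counterexamples.

Section~\ref{sec:pre} recalls the statement of \cite{YCSX} and refutes it. Section~\ref{sec:main} proves the corrected theorem and restores the network structure. Section~\ref{sec:example} applies the result to the counterexample, and Section~\ref{sec:conclusion} concludes.

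\textit{Notation:} Matrices are real, and $\sym(A)=A+A^\top$. We write $P>0$ if $P$ is symmetric and positive definite. The $i$-th unit vector is $e_i$, and $\mathbf 1$ is a vector of ones. For a transfer matrix $G$, the $\Htwo$ and $\mathcal H_\infty$ norms are $\|G\|$ and $\|G\|_\infty$.

\section{Preliminaries \& problem formulation}\label{sec:pre}

Consider the second-order system
\begin{equation}\label{eq:sys}
\Sigma:\quad \ddot x+D\dot x+Kx=Fu,\qquad y=Hx,
\end{equation}
with $D,K\in\R^{n\times n}$, $D,K>0$, $F\in\R^{n\times p}$ and $H\in\R^{q\times n}$. Its transfer matrix is $\eta(s)=C(sI-A)^{-1}B$, where
\[
A=\begin{bmatrix}0&I\\-K&-D\end{bmatrix},\qquad
B=\begin{bmatrix}0\\F\end{bmatrix},\qquad
C=\begin{bmatrix}H&0\end{bmatrix}.
\]
The matrix $A$ is Hurwitz, since each of its eigenvalues solves $\lambda^2+(v^*Dv)\lambda+v^*Kv=0$ for some complex unit vector $v$. As in \cite{YCSX}, a system of this form is a \emph{network} if $D$ and $K$ are also diagonally dominant with nonpositive off-diagonal entries. Each of them is then a graph Laplacian plus a nonnegative diagonal matrix. The damping is \emph{proportional} if $D=\alpha I+\beta K$ with $\alpha,\beta>0$. A reduced model is written as
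\begin{equation}\label{eq:red}
\Sigma_r:\quad \ddot x_r+D_r\dot x_r+K_rx_r=F_ru,\qquad y_r=H_rx_r.
\end{equation}
Its transfer matrix is $\eta_r$, and its \emph{dimension} is that of $x_r$.

We use three elementary facts about $G(s)=C(sI-A)^{-1}B$, valid for any triple $(A,B,C)$ with $A$ Hurwitz.
\begin{itemize}
\item[(F1)] If $P=P^\top$ and $\sym(AP)+BB^\top\le0$, then $\|G\|^2\le\tr(CPC^\top)$, with equality if $\sym(AP)+BB^\top=0$. This follows from $P=-\int_0^\infty e^{At}\sym(AP)e^{A^\top t}\,dt$.
\item[(F2)] $G\in\Htwo$ depends continuously on $(A,B,C)$.
\item[(F3)] For $\rho>0$, $\big\|G-\frac{\rho}{s+\rho}G\big\|=\big\|\frac{1}{s+\rho}\,sG\big\|\le\|sG\|_\infty/\sqrt{2\rho}$. Since $\big\|\frac{\rho}{s+\rho}\big\|_\infty=1$, also $\frac{\rho^2}{(s+\rho)^2}G\to G$ as $\rho\to\infty$.
\end{itemize}

We now recall the hypotheses of \cite[Theorem~1]{YCSX}. Let $1\le r<n$. The variables are $\gamma>0$, $n\times n$ matrices $\hat P_{11}>0$, $\hat P_{12}$, $\hat P_{13}>0$, an $r\times r$ matrix $\hat P_{31}>0$, and an $n\times r$ matrix $\hat P_{21}$ of rank $r$. With $X=\hat P_{21}\hat P_{31}^{-1}\hat P_{21}^\top$, put
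\[
P=\begin{bmatrix}\hat P_{11}&\hat P_{12}\\ \hat P_{12}^\top&\hat P_{13}\end{bmatrix},\qquad
E=\begin{bmatrix}\sqrt2\,\hat P_{21}\hat P_{31}^{-1/2}\\0\end{bmatrix},\qquad
Q=P-EE^\top=P-\blkdiag\{2X,0\}.
\]
The constraints (7b)--(7f) of \cite{YCSX} are then
\begin{equation}\label{eq:lmi}
\tr(CQC^\top)<\gamma,\qquad
\Pi:=\sym(AP)+BB^\top<0,\qquad
\Phi:=\sym(AQ)<0,\qquad Q>0.
\end{equation}
Indeed, the first three are (7b)--(7d), because
\[
\sym(AP)=\begin{bmatrix}\sym(\hat P_{12})&\hat P_{13}-\hat P_{11}K-\hat P_{12}D\\ \star&-\sym(K\hat P_{12}+D\hat P_{13})\end{bmatrix}.
\]
The last is the Schur complement form of (7f), and its leading block is (7e). We call a solution of \eqref{eq:lmi} a \emph{feasible point}. The theorem in \cite{YCSX} asserts that the model
\begin{equation}\label{eq:old}
D_r=W^\top DW,\quad K_r=W^\top KW,\quad F_r=W^\top F,\quad H_r=HW,\qquad W=\hat P_{21}\hat P_{31}^{-1},
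\end{equation}
is asymptotically stable and satisfies $\|\eta-\eta_r\|<\gamma$. The stability assertion is true: $W$ has rank $r$, so $D_r,K_r>0$. The error bound fails.

\begin{example}\label{ex:counter}
Take $r=1$ and the connected, proportionally damped network
\[
K=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad D=I+K,\qquad F=5e_2,\qquad H=\tfrac12e_1^\top.
\]
Since $s^2I+sD+K=(s+1)(sI+K)$, we have $\eta(s)=\frac52(s^3+4s^2+4s+1)^{-1}$. The standard formula
\[
\|(s^3+a_2s^2+a_1s+a_0)^{-1}\|^2=\frac{a_2}{2a_0(a_1a_2-a_0)}
\]
for a Hurwitz cubic gives $\|\eta\|^2=5/6$. Choose $\gamma=4/5$ and
\[
\hat P_{11}=\diag\{9,30\},\quad \hat P_{12}=-\diag\{2,25\},\quad \hat P_{13}=\diag\{5,35\},\quad \hat P_{21}=e_1,\quad \hat P_{31}=\tfrac13.
\]
Up to a permutation, $Q$ is the direct sum of
$\left[\begin{smallmatrix}3&-2\\-2&5\end{smallmatrix}\right]>0$ and
$\left[\begin{smallmatrix}30&-25\\-25&35\end{smallmatrix}\right]>0$, and $\tr(CQC^\top)=3/4<\gamma$. Moreover,
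\[
-\Pi=\begin{bmatrix}4&0&0&-7\\0&50&-5&-50\\0&-5&16&-13\\-7&-50&-13&85\end{bmatrix},\qquad
-\Phi=\begin{bmatrix}4&0&-6&-1\\0&50&-5&-50\\-6&-5&16&-13\\-1&-50&-13&110\end{bmatrix}
\]
have leading principal minors $4,200,3100,5725$ and $4,200,1300,1625$, respectively. The point is therefore feasible. However, \eqref{eq:old} gives $F_r=0$, and so
\[
\|\eta-\eta_r\|=\sqrt{5/6}>\sqrt\gamma>\gamma.
\]
\end{example}

\begin{remark}\label{rem:opt}
In \cite{YCSX}, $\gamma$ is minimized subject to \eqref{eq:lmi}. The infimum is not attained, as the constraints are strict, and approaching it does not rescue the bound. For the system above, Algorithm~1 of \cite{YCSX} always takes $\hat P_{21}=\pm e_1$ and thus always returns $\eta_r=0$.

More generally, replacing $(\hat P_{21},\hat P_{31})$ by $(t\hat P_{21},t^2\hat P_{31})$, $t>0$, leaves \eqref{eq:lmi} unchanged. It turns the transfer matrix of \eqref{eq:old} into $HW(t^2s^2I+sW^\top DW+W^\top KW)^{-1}W^\top F$, which tends to zero for each $s\ne0$ as $t\to\infty$. By Fatou's lemma, $\liminf_{t\to\infty}\|\eta-\eta_r\|\ge\|\eta\|$. Hence, for any system, every feasible value $\gamma<\|\eta\|^2$ occurs at a feasible point where \eqref{eq:old} has error above $\sqrt\gamma$.
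\end{remark}

\begin{remark}\label{rem:sqrt}
No choice of reduced matrices gives the bound $\gamma$ in general. In Example~\ref{ex:counter}, $\eta$ has positive distance from the stable models \eqref{eq:red} of dimension one. Otherwise, since $\Htwo$ convergence implies pointwise convergence for $s>0$, the cubic $1/\eta$ would be a pointwise limit of quadratics. The substitution $(H,\gamma)\to(tH,t^2\gamma)$ preserves feasibility and multiplies this distance by $t$. For small $t$, the distance exceeds $t^2\gamma$.
\end{remark}

The gap in \cite[Appendix~A]{YCSX} lies in the elimination step. The reduced matrices are collected in one variable, and eliminating it shows that \emph{some unstructured} value of that variable works. It does not show that the value \eqref{eq:old} works. This leaves the following problem.

\begin{problem}\label{prob}
Given a feasible point of \eqref{eq:lmi}, find an asymptotically stable model \eqref{eq:red} of dimension $r$ with $\|\eta-\eta_r\|^2<\gamma$, and decide whether it can be chosen to be a network.
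\end{problem}

\section{Main Results}\label{sec:main}

We first construct the reduced second-order model and then turn to its network structure. In both steps, the only assumption on $\Sigma$ is $D,K>0$.

\subsection{Model Reduction of Second-Order Systems via a Matrix Identity}

Since $\Phi<0$ and $E$ has rank $r$, we may define
\begin{equation}\label{eq:first}
\begin{gathered}
M=-(E^\top\Phi^{-1}E)^{-1}>0,\qquad S=-ME^\top\Phi^{-1},\\
A_r=SAE-M,\qquad B_r=SB,\qquad C_r=CE,\qquad G_r(s)=C_r(sI_r-A_r)^{-1}B_r.
\end{gathered}
\end{equation}
Here $S$ is the weighted least-squares left inverse of $E$. Thus $G_r$ is an oblique projection of $(A,B,C)$ with the state matrix shifted by $-M$.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:sys} and any feasible point of \eqref{eq:lmi}. Then $\sym(A_r)<0$ and
\begin{equation}\label{eq:bound}
\|\eta-G_r\|^2\le\tr(CQC^\top)<\gamma.
\end{equation}
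For every $\rho>0$, the second-order model \eqref{eq:red} of dimension $r$ with
\begin{equation}\label{eq:new}
D_r=\rho I_r-A_r,\qquad K_r=-\rho A_r,\qquad F_r=\rho B_r,\qquad H_r=C_r
\end{equation}
is asymptotically stable. It satisfies $\|\eta-\eta_r\|^2<\gamma$ as soon as
\begin{equation}\label{eq:rho}
\sqrt{2\rho}\,\Big(\sqrt\gamma-\sqrt{\tr(CQC^\top)}\Big)>\|sG_r\|_\infty.
\end{equation}
\end{theorem}

\begin{proof}
By definition, $SE=I_r$, $S\Phi=-ME^\top$ and $\Pi=\Phi+AEE^\top+EE^\top A^\top+BB^\top$. Hence
\[
S\Pi=A_rE^\top+E^\top A^\top+B_rB^\top,\qquad
S\Pi S^\top=\sym(A_r)+M+B_rB_r^\top.
\]
The second equation gives $\sym(A_r)\le-M<0$, so $A_r$ is Hurwitz. Let
\[
A_e=\begin{bmatrix}A&0\\0&A_r\end{bmatrix},\quad
B_e=\begin{bmatrix}B\\B_r\end{bmatrix},\quad
C_e=\begin{bmatrix}C&-C_r\end{bmatrix},\quad
P_e=\begin{bmatrix}P&E\\E^\top&I_r\end{bmatrix},
\]
so that $(A_e,B_e,C_e)$ realizes $\eta-G_r$. The two equations and the definition of $\Pi$ are the blocks of the identity
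\begin{equation}\label{eq:key}
\sym(A_eP_e)+B_eB_e^\top=
\begin{bmatrix}I\\S\end{bmatrix}\Pi\begin{bmatrix}I\\S\end{bmatrix}^\top-\begin{bmatrix}0&0\\0&M\end{bmatrix}.
\end{equation}
The right side is negative semidefinite, and $C_eP_eC_e^\top=C(P-EE^\top)C^\top=CQC^\top$. Thus (F1) gives \eqref{eq:bound}.

Finally, $s^2I+sD_r+K_r=(s+\rho)(sI-A_r)$. So \eqref{eq:new} is asymptotically stable and $\eta_r=\frac{\rho}{s+\rho}G_r$. By (F3) and \eqref{eq:rho},
\[
\|\eta-\eta_r\|\le\sqrt{\tr(CQC^\top)}+\|sG_r\|_\infty/\sqrt{2\rho}<\sqrt\gamma.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} covers every feasible point. The convex program in Algorithm~1 of \cite{YCSX} can therefore be kept, with only the last step changed from \eqref{eq:old} to \eqref{eq:new}. The new model has proportional damping, $D_r=\rho I+\rho^{-1}K_r$, with coefficients that generally differ from those of $\Sigma$. Both $\sym(D_r)$ and $\sym(K_r)$ are positive definite, but $D_r$ and $K_r$ need not be symmetric.

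\subsection{Recovery of diffusive couplings}

The bound \eqref{eq:bound} is strict, so $G_r$ may be replaced by any sufficiently close network. The construction below uses two familiar devices: fast stable dynamics, as in singular perturbation theory \cite{KKO}, and diagonal scaling of a tridiagonal matrix.

\begin{theorem}\label{thm:network}
Consider the system \eqref{eq:sys} and any feasible point of \eqref{eq:lmi}. There is a network \eqref{eq:red} with at most $\lfloor3r/2\rfloor$ nodes such that $\|\eta-\eta_r\|^2<\gamma$. If $p=1$ or $q=1$, there is one with $r$ nodes.
\end{theorem}

\begin{proof}
Let $\mathcal N_m$ be the $\Htwo$ closure of the set of transfer matrices of $m$-node networks. Disjoint unions show that $\mathcal N_l+\mathcal N_m\subseteq\mathcal N_{l+m}$. By \eqref{eq:bound}, it suffices to place $G_r$ in $\mathcal N_m$ for the stated number of nodes $m$.

First, let $\chi_i=s^2+d_is+k_i$ with $d_i,k_i>0$. We claim that, for any rows $f_i$ and columns $h_i$, the transfer matrix of the one-way chain
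\begin{equation}\label{eq:chain}
\chi_i\xi_i=s\xi_{i-1}+f_iu\quad(1\le i\le m,\ \xi_0=0),\qquad y=\textstyle\sum_ih_i\xi_i
\end{equation}
lies in $\mathcal N_m$. For $0<2\varepsilon<\min_id_i$, the system
\[
\chi_ix_i=\varepsilon s(x_{i-1}+x_{i+1})+\varepsilon^if_iu\quad(x_0=x_{m+1}=0),\qquad y=\textstyle\sum_i\varepsilon^{-i}h_ix_i
\]
is a network. In the variables $\xi_i=\varepsilon^{-i}x_i$, it is \eqref{eq:chain} with the extra term $\varepsilon^2s\xi_{i+1}$. The chain is asymptotically stable, its characteristic polynomial being $\prod_i\chi_i$. The claim follows from (F2) as $\varepsilon\to0$.

By (F2), we may assume that $A_r$ has distinct eigenvalues. Then $G_r$ is a sum of one term for each real eigenvalue and one for each nonreal conjugate pair. A real term $cb/(s+a)$ is the limit of $\rho cb/((s+\rho)(s+a))$ by (F3), so it lies in $\mathcal N_1$.

A conjugate pair gives a term with a companion realization
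\[
\dot z_1=z_2+b_1u,\qquad \dot z_2=-kz_1-dz_2+b_2u,\qquad y=c_1z_1+c_2z_2,
\]
where $d,k>0$. With $\chi=s^2+ds+k$ and $b_0=db_1+b_2$, its transfer matrix is $G_a+G_b$, where
\[
G_a=(c_1+sc_2)b_0/\chi,\qquad G_b=\big(sc_1-(ds+k)c_2\big)b_1/\chi.
\]
For $\rho,\sigma>0$, consider the chain
\[
(s+\rho)^2\xi_1=\rho^2b_1u,\qquad \chi\xi_2=s\xi_1+b_0u,\qquad (s+\sigma)^2\xi_3=s\xi_2,
\]
with output $y=-c_2\xi_1+c_1\xi_2+\sigma^2c_2\xi_3$. The map $u\mapsto s\xi_2$ is strictly proper. So, by (F3), letting $\sigma\to\infty$ gives the output $c_1\xi_2+c_2(s\xi_2-\xi_1)$, whose transfer matrix is $G_a+\frac{\rho^2}{(s+\rho)^2}G_b$. Letting $\rho\to\infty$ now shows that $G_a+G_b\in\mathcal N_3$. There are at most $\lfloor r/2\rfloor$ pairs, which proves the first assertion.

If $p=1$, a nonzero term of this kind is controllable, and its controllable canonical form has $b_1=0$. The node $\xi_1$ can then be deleted, so $G_r\in\mathcal N_r$. The case $q=1$ follows by transposition, which preserves the class of networks.
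\end{proof}

The stiffness matrix constructed here is diagonal. By (F2), a small multiple of any Laplacian may be added to it, so its graph can be made connected. Theorem~\ref{thm:network} is an existence result: the network may be badly scaled, and its damping need not be proportional.

With several inputs and outputs, extra nodes cannot always be avoided.

\begin{theorem}\label{thm:sharp}
For every $r\ge2$, there are a connected, proportionally damped network \eqref{eq:sys} with $p=q=r<n$ and a feasible point of \eqref{eq:lmi} such that every model \eqref{eq:red} of dimension $r$ with $D_r,K_r>0$ satisfies $\|\eta-\eta_r\|>\sqrt\gamma\ge\gamma$.
\end{theorem}

The proof is given in Appendix~A. Theorem~\ref{thm:sharp} shows that no formulas with symmetric positive definite $D_r$ and $K_r$ can replace \eqref{eq:new} in Theorem~\ref{thm:main}. It also shows that the node count in Theorem~\ref{thm:network} is optimal for $r=2$ and $r=3$. We make no such claim for larger $r$.

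\begin{remark}
We have not used the graph reconstruction in \cite[Theorem~2]{YCSX}. It requires a symmetric stiffness matrix, and its sign conditions are not sufficient as printed. For $r=3$, the matrix
\[
T=\begin{bmatrix}2/\sqrt{14}&4/\sqrt{42}\\-3/\sqrt{14}&1/\sqrt{42}\end{bmatrix}
\]
meets its hypotheses, yet for the spectrum $\{6,2,1\}$ the matrix in \cite[Eq.~(16)]{YCSX} has the positive $(1,2)$ entry $5/21$. The underlying existence statement is true and known \cite[Theorem~12]{balanced}. For $\lambda_1\ge\dots\ge\lambda_r>0$, the matrix
\[
\lambda_rI_r+\sum_{j=1}^{r-1}(\lambda_j-\lambda_{j+1})\,\blkdiag\Big\{I_{j+1}-\tfrac1{j+1}\mathbf 1\mathbf 1^\top,\,0\Big\}
\]
is a network stiffness matrix with these eigenvalues, because the block diagonal matrices are both Laplacians and nested orthogonal projections of ranks $1,\dots,r-1$.
\end{remark}

\section{Illustrative Example}\label{sec:example}

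We return to the feasible point of Example~\ref{ex:counter}. There $E=\sqrt6\,e_1$, and \eqref{eq:first} gives
\[
M=\frac{65}{7272},\qquad
S=\frac{1}{6060\sqrt6}\begin{bmatrix}6060&1613&3780&1235\end{bmatrix},\qquad
G_r(s)=\frac{1235/2424}{s+3119/7272}.
\]
Since $\|sG_r\|_\infty=1235/2424$, condition \eqref{eq:rho} holds for $\rho\ge161$. For $\rho=200$, the model \eqref{eq:new} is a one-node network with error approximately $0.64$. The guaranteed bound is $\sqrt\gamma\approx0.894$, whereas the model \eqref{eq:old} from the same feasible point has error $\sqrt{5/6}\approx0.913$.

\section{Conclusion}\label{sec:conclusion}

The matrix inequalities of \cite{YCSX} do not bound the error of the projected model proposed there. They do bound the squared error of the explicit second-order model \eqref{eq:new}, by the single identity \eqref{eq:key}. The same bound is met by a diffusively coupled network on $r$ nodes when there is one input or one output. In general, $\lfloor3r/2\rfloor$ nodes suffice and $r$ nodes may not.

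\section*{Appendix A. Proof of Theorem~\ref{thm:sharp}}

Fix a Hurwitz matrix $A_0\in\R^{r\times r}$ with a nonreal eigenvalue, and let $G_0(s)=(sI-A_0)^{-1}$.

First, we show that $G_0$ has distance $\delta>0$ from the models of dimension $r$ with $D_r,K_r>0$. Suppose that $H_j(s^2I+sD_j+K_j)^{-1}F_j\to G_0$ in $\Htwo$ with $D_j,K_j>0$. Then convergence also holds at $s=1,2,3$, where $G_0$ is invertible. So the square matrices $F_j$ and $H_j$ are eventually invertible, and
\[
F_j^{-1}(s^2I+sD_j+K_j)H_j^{-1}\to sI-A_0
\]
at these three points, hence coefficientwise. It follows that
\[
H_jD_j^{-1}K_jH_j^{-1}=(F_j^{-1}D_jH_j^{-1})^{-1}(F_j^{-1}K_jH_j^{-1})\to-A_0.
\]
The left side is similar to $D_j^{-1/2}K_jD_j^{-1/2}$ and has real spectrum, which contradicts the choice of $A_0$. Put $\gamma=\min\{1,\delta^2/4\}$.

Next, we construct a network close to $G_0$. The functions $e^{-kt}$, $k=1,2,\dots$, span a dense subspace of $L_2(0,\infty)$, by the Weierstrass theorem in the variable $e^{-t}$. Approximating the impulse response of $G_0$ entrywise gives
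\[
G_1(s)=H(sI_n+K_0)^{-1}F_0,\qquad \|G_1-G_0\|^2<\gamma,
\]
with $n>r$ and $K_0>0$ diagonal. By (F2), the inequality survives adding to $K_0$ a small positive multiple of the Laplacian of a connected graph, and we do so. For $\alpha>0$, let
\[
K=\alpha K_0,\qquad D=\alpha I+K_0,\qquad F=\alpha F_0.
\]
This is a connected, proportionally damped network with $\eta=\frac{\alpha}{s+\alpha}G_1$. For large $\alpha$, (F3) gives $\|\eta-G_0\|<\sqrt\gamma$. Every model in the statement then satisfies $\|\eta-\eta_r\|>\delta-\sqrt\gamma\ge\sqrt\gamma$.

It remains to find a feasible point. We begin with the usual Schur complement argument for first-order systems. Realize $G_1-G_0$ by
\[
\mathcal A=\begin{bmatrix}-K_0&0\\0&A_0\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}F_0\\I\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}H&-I\end{bmatrix}.
\]
For small $\varepsilon>0$, the solution $Y$ of $\sym(\mathcal AY)+\mathcal B\mathcal B^\top=-\varepsilon I$ satisfies
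\[
Y=\begin{bmatrix}P_0&Y_{12}\\Y_{12}^\top&Y_{22}\end{bmatrix}>0,\qquad
\sym(\mathcal AY)+\mathcal B\mathcal B^\top<0,\qquad
\tr(\mathcal CY\mathcal C^\top)<\gamma.
\]
These conditions are open, so we may perturb $Y_{12}$ to have rank $r$. Put $U=Y_{12}Y_{22}^{-1/2}$ and $Q_0=P_0-UU^\top>0$. Then
\begin{equation}\label{eq:app}\tag{A.1}
\sym(-K_0P_0)+F_0F_0^\top<0,\qquad \sym(-K_0Q_0)<0,\qquad \tr(HQ_0H^\top)<\gamma.
\end{equation}
The first inequality is the leading block of the Lyapunov inequality. The second is congruent to the leading block of $\sym(Y^{-1}\mathcal A)<0$, since the leading block of $Y^{-1}$ is $Q_0^{-1}$. The third follows from $Y\ge\blkdiag\{Q_0,0\}$.

Finally, take $\hat P_{21}=U$ and $\hat P_{31}=2I_r$, so that $E=\left[\begin{smallmatrix}U\\0\end{smallmatrix}\right]$. The conditions \eqref{eq:lmi} are invariant under a state transformation $Z$, with $P\to ZPZ^\top$ and $E\to ZE$. The transformation $(x,\dot x)\mapsto(x+\dot x/\alpha,\ \dot x/\alpha)$ fixes $E$ and turns $(A,B,C)$ into
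\[
\begin{bmatrix}-K_0&0\\-K_0&-\alpha I\end{bmatrix},\qquad
\begin{bmatrix}F_0\\F_0\end{bmatrix},\qquad
\begin{bmatrix}H&-H\end{bmatrix}.
\]
In these coordinates choose $P=\blkdiag\{P_0,\mu I\}$, where $\mu>0$ is small enough that $\tr(H(Q_0+\mu I)H^\top)<\gamma$. Then $Q=\blkdiag\{Q_0,\mu I\}>0$, and the trace constraint holds. The leading blocks of $\Pi$ and $\Phi$ are negative definite by \eqref{eq:app}. The parameter $\alpha$ enters $\Pi$ and $\Phi$ only through the term $-2\alpha\mu I$ in their trailing blocks. Hence $\Pi<0$ and $\Phi<0$ for all large $\alpha$, and the point is feasible.\qed

\end{document}
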